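# Single-pass solution of regularised linear least-squares problems, and the storage it requires

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Golub–Kahan methods for the least-squares trust-region problem, and for minimizing $\frac12\|Ax-b\|^2$ or $\|Ax-b\|$ plus a term $\frac{\sigma}{p}\|x\|^p$ with $p\ge2$. Since the regularisation multiplier is not known in advance, such methods either keep all their basis vectors or generate them twice. We show that, in exact arithmetic, neither is necessary. One pass with $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ additional vectors reproduces both the solution and the residual of the two-pass method to relative accuracy $\epsilon$. This number does not depend on the dimensions, the conditioning, the number of steps, or the radius or weight. For the trust-region problem it is optimal, including its leading constant, among deterministic methods that accumulate linear combinations of the basis vectors in one pass. We also find what LSQR achieves unaided: its piecewise-linear path matches both the residual and the norm of any vector in the Krylov space to within a factor $5/4$, and this factor is sharp.

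**Keywords** Linear least-squares · Regularisation · Trust-region · Secular equation · LSQR · Limited memory

**Mathematics Subject Classification** 65F10 · 65F22 · 65K05 · 68Q17

## 1 Introduction

### 1.1 Motivation

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ satisfy $A^Tb\ne0$, and let $\|\cdot\|$ be the Euclidean norm. The best compromises between a small residual and a small solution are the Tikhonov vectors
$$x(\lambda)=(A^TA+\lambda I)^{-1}A^Tb .$$
When $\lambda$ is given, LSQR [21] approximates $x(\lambda)$ using a fixed number of vectors. In the subproblems that arise in nonlinear fitting and constrained optimization, however, $\lambda$ is the unknown root of a secular equation.

Cartis, Gould and Toint [2], building on [11, 12], solve such subproblems in the expanding subspaces generated by Golub–Kahan bi-diagonalisation [9]. Their approximation is a combination of all the basis vectors, and every coefficient changes whenever the estimate of $\lambda$ does. The basis must therefore be stored, or regenerated in a second pass that may double the work. For the trust-region problem they recommend avoiding this by stopping at the Steihaug–Toint point [18, 22, 23], which is known to give at least half of the optimal decrease [26], [5, Theorem 7.5.9]. They offer no such shortcut for their other two problems.

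Several ways round the second pass have been explored. Sequential subspace methods [7, 14] use little storage but abandon the Krylov iterates, and how their cost compares with that of a second pass is left open in [2, Sect. 6]. Multi-shift conjugate gradients [6, 8] carry two vectors for each of a preassigned list of values of $\lambda$. Low-memory Lanczos methods for matrix functions [3, 4, 13] use storage proportional to the degree of a rational approximation on an interval containing the spectrum. Closest in spirit is the observation of Al Daas and Gould [1] that the vectors $x(\lambda)$ lie within $\epsilon$ of a subspace of dimension $O(\log\gamma\,\log(1/\epsilon))$, where $\gamma$ is a condition number; they construct such a subspace using a factorization. None of these results gives the Krylov solution to arbitrary accuracy with storage that is independent of the data. In this paper we show how to do so, and determine how much storage is needed.

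### 1.2 The problem

We treat the three problems of [2], namely
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \|Ax-b\|\quad\text{subject to}\quad\|x\|\le\Delta, \tag{1.1}$$
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \tfrac12\|Ax-b\|^2+\frac\sigma p\|x\|^p \tag{1.2}$$
and
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \|Ax-b\|+\frac\sigma p\|x\|^p, \tag{1.3}$$
where $\Delta>0$, $\sigma>0$ and $p\ge2$. No assumption is made on the shape or rank of $A$. Arithmetic is exact throughout, logarithms are natural, and storage is measured in vectors of length $n$. Scalar work on the projected problem is not counted.

We say that $\hat x$ is *$\epsilon$-close* to $x$ if
$$\|\hat x-x\|\le\epsilon\|x\|\quad\text{and}\quad\|A(\hat x-x)\|\le\epsilon\|Ax-b\|. \tag{1.4}$$
Let $x_k^*$ be the vector that the two-pass method returns after $k$ bi-diagonalisation steps. Our main result (Theorem 3.5) is that a vector $\epsilon$-close to $x_k^*$ may be found in a single pass of at most $k$ steps, using
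$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0) \tag{1.5}$$
vectors beyond those of the bi-diagonalisation. The number depends on $\epsilon$ alone, and no spectral information is required in advance. Conversely, for (1.1), every deterministic method that accumulates linear combinations of the basis vectors in one pass needs (1.5) vectors in the worst case (Theorem 4.1).

Two facts drive the upper bound. The Tikhonov vector is a convex combination of the unregularised LSQR iterates, with weights proportional to polynomials in $\lambda$ that have non-negative coefficients. Moreover, terms of high degree can only matter once there are many small Ritz values, and by then the root of the secular equation can scarcely move.

### 1.3 Organisation

In Sect. 2 we collect the properties of LSQR that we need, and give sharp bounds on what its path alone can achieve. The single-pass method is developed in Sect. 3, and the lower bound is proved in Sect. 4. Sect. 5 discusses the scope of the results.

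## 2 Solving the problems along the LSQR path

### 2.1 Solution characteristics

Write $H=A^TA$ and $\mathcal K_j=\operatorname{span}\{H^iA^Tb:\,0\le i<j\}$. After $j$ steps, the bi-diagonalisation has produced an orthonormal basis $V_j=(v_1\ \dots\ v_j)$ of $\mathcal K_j$ and a $(j+1)$ by $j$ lower bi-diagonal matrix $B_j$ with $B_j^TB_j=V_j^THV_j$. It ends at the step $J$ for which $\mathcal K_J$ is invariant under $H$. All step numbers below are at most $J$.

For $\lambda\ge0$, let $x_j(\lambda)$ minimize $\|Ax-b\|^2+\lambda\|x\|^2$ over $\mathcal K_j$, and put $r_j(\lambda)=b-Ax_j(\lambda)$. For $\lambda>0$ define $\tau_j(\lambda)=\|r_j(\lambda)\|/\lambda$ and
$$G_j(\lambda)=\begin{cases}\|x_j(\lambda)\|/\Delta&\text{for (1.1)},\\ \sigma\|x_j(\lambda)\|^{p-2}/\lambda&\text{for (1.2)},\\ \sigma\,\tau_j(\lambda)\,\|x_j(\lambda)\|^{p-2}&\text{for (1.3)}.\end{cases} \tag{2.1}$$
The functions $\|x_j(\lambda)\|$, $\tau_j(\lambda)$ and $G_j(\lambda)$ decrease strictly to zero as $\lambda$ increases. Let $\lambda_j$ be the positive root of the secular equation $G_j(\lambda)=1$, or zero if there is none. Then
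$$x_j^*=x_j(\lambda_j)$$
solves the given problem over $\mathcal K_j$, and $x_J^*$ solves it over $\mathbb R^n$. The multiplier $\lambda_j$ may be computed from $B_j$ and $\|b\|$ [2, Sects. 2–4].

### 2.2 The unregularised iterates

The LSQR iterates are $x_i=x_i(0)$, with $x_0=0$. Put $r_i=b-Ax_i$, $\rho_i=\|r_i\|$ and $g_i=A^Tr_i$. The $x_i$ are also the conjugate-gradient iterates for the normal equations [16, 21], so that
$$w_i=g_i+c_iw_{i-1},\qquad x_{i+1}=x_i+a_iw_i,\qquad g_{i+1}=g_i-a_iHw_i, \tag{2.2}$$
where $c_0=0$ and all the other scalars $a_i$ and $c_i$ are positive.

The vectors $g_i/\|g_i\|=\pm v_{i+1}$, $0\le i<j$, form an orthonormal basis of $\mathcal K_j$. In this basis $H$ is represented by a positive definite tridiagonal matrix $T_j$. We number its rows from zero, and its entries are
$$(T_j)_{ii}=\frac1{a_i}+\frac{c_i}{a_{i-1}},\qquad (T_j)_{i-1,i}=-\frac{\sqrt{c_i}}{a_{i-1}}, \tag{2.3}$$
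with the term in $c_0$ omitted. In particular $a_i$, $c_i$ and $g_i$ are available from $\|b\|$, $B_{i+1}$ and $v_{i+1}$. The eigenvalues of $T_j$, the Ritz values, are denoted by $\theta_{1,j}<\dots<\theta_{j,j}$.

The following identities go back to Hestenes and Stiefel [16].

**Lemma 2.1** *For all $i$ and $l$,*
$$r_i^Tr_l=\min(\rho_i,\rho_l)^2,\qquad x_i=\sum_{l<i}\frac{\rho_l^2-\rho_i^2}{\|g_l\|^2}\,g_l\qquad\text{and}\qquad x_i^Tx_l\ge0 .$$

*Proof* If $l\le i$, then $r_l-r_i\in A\mathcal K_i$ is orthogonal to $r_i$, which gives the first identity. Hence $g_l^Tx_i=r_l^T(r_0-r_i)=\rho_l^2-\rho_i^2$ for $l<i$, which gives the second. Its coefficients are non-negative and the $g_l$ are orthogonal, so the inequality follows. □

### 2.3 The Steihaug–Toint point and its analogues

The polygon through $x_0,\dots,x_k$ is the *LSQR path*. By Lemma 2.1 it may be parametrised as
$$x^{\rm P}(\rho)=\sum_{i<k}\frac{\max(\rho_i^2-\rho^2,0)}{\|g_i\|^2}\,g_i,\qquad\rho\ge\rho_k .$$
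Each segment is affine in $\rho^2$, so convexity gives $\|Ax^{\rm P}(\rho)-b\|\le\rho$. Along the path the norm increases and the residual decreases.

The regularising effect of conjugate gradients has been studied by Nemirovskii [19] and Hanke [15], and their statistical risk is compared with that of Tikhonov regularisation in [17]. For the two quantities that enter (1.1)–(1.3), an exact comparison is possible.

**Theorem 2.2** *Let $y\in\mathcal K_k$, $\nu=\|Ay-b\|$ and $0<\varphi\le1$. Then some point $x$ on the LSQR path satisfies*
$$\|Ax-b\|\le\tfrac12(\varphi+\varphi^{-1})\,\nu\quad\text{and}\quad\|x\|\le(1+\varphi^2)\|y\|. \tag{2.4}$$
*In particular, both factors are $5/4$ when $\varphi=\frac12$. There is also a point on the path with*
$$\|Ax-b\|^2\le\nu\,\|b\|\quad\text{and}\quad\|x\|\le\|y\|. \tag{2.5}$$
*Over all $A$, $b$, $k$ and $y$, the factor $1+\varphi^2$ in (2.4) and the bound $\nu\|b\|$ in (2.5) are best possible.*

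*Proof* Note that $\nu\ge\rho_k$. Since $r_i^Tb=\rho_i^2$,
$$g_i^Ty=\rho_i^2-r_i^T(b-Ay)\ge\rho_i(\rho_i-\nu).$$
For $\rho=\frac12(\varphi+\varphi^{-1})\nu$ we have
$$(1+\varphi^2)\rho_i(\rho_i-\nu)-(\rho_i^2-\rho^2)=(\varphi\rho_i-\rho)^2\ge0 .$$
Thus $0\le g_i^Tx^{\rm P}(\rho)\le(1+\varphi^2)|g_i^Ty|$ for every $i<k$, and (2.4) follows from the orthogonality of the $g_i$. For $\rho^2=\nu\rho_0$ we have $\rho_i^2-\rho^2\le\rho_i(\rho_i-\nu)$, and (2.5) follows in the same way.

To show sharpness, let $b=n^{-1/2}(1,\dots,1)^T\in\mathbb R^n$, and let $r_i$ be $b$ with its first $i$ entries set to zero, so that $\rho_i^2=1-i/n$. Define the square matrix $A$ by $A^Tr_0=e_1$ and $A^Tr_i=ne_{i+1}$ for $0<i<n$, where $e_i$ is the $i$th coordinate vector. Define $g_i=A^Tr_i$, and define $x_i$ by the formula in Lemma 2.1. Then $r_l^T(b-Ax_i)=r_l^Tr_i$ for all $l<n$, so $b-Ax_i=r_i$. Induction now shows that $\mathcal K_i=\operatorname{span}\{e_1,\dots,e_i\}$ and that the $x_i$ are the LSQR iterates.

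Take $k=n$. For $0\le\rho\le1$, the first entry of $x^{\rm P}(\rho)$ is $1-\rho^2$, and its squared residual is at least $\rho^2-1/n$. Hence every $x$ on the path satisfies
$$\|x\|\ge1-\|Ax-b\|^2-1/n. \tag{2.6}$$
On the other hand, for $0<\nu<1$ the vector $y=(1-\nu)x_n$ has residual norm $\nu$ and $\|y\|\le(1-\nu)\sqrt{1+1/n}$.

If $\varphi<1$, choose $\nu=2\varphi^2/(1+\varphi^2)$. The residual allowed by (2.4) is then $\varphi$, and (2.6) forces $\|x\|\ge(1+\varphi^2)(1-\nu)-1/n$. If $\varphi=1$, (2.6) forces $\|x\|\ge(1+\nu)(1-\nu)-1/n$, and $\nu$ may be taken arbitrarily near one. Finally, $\|x\|\le\|y\|$ and (2.6) imply that $\|Ax-b\|^2\ge\nu-2/n$. Letting $n\to\infty$ completes the proof. □

The Steihaug–Toint point $x^{\rm ST}$ is the last feasible point on the path. By (2.4) with $\varphi=1$, its residual is no larger than that of the exact subspace solution for the radius $\Delta/2$. By (2.5),
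$$\|Ax^{\rm ST}-b\|^2\le\|b\|\,\|Ax_k^*-b\|.$$
Bounding this product by the mean of the two squares recovers the factor one half of [26]. The product form is much stronger when the optimal residual is small. Problems (1.2) and (1.3) have analogous points, since the best point on the path has an objective value at most $(5/4)^p$ times that of $x_k^*$.

The example shows that the path can do no better. We next show what may be gained by carrying more vectors.

## 3 Solving the problems in a single pass

### 3.1 Recurrences that are polynomial in the multiplier

Let $\xi_0,\xi_1,\dots$ be variables. Starting from $N_0=D_{-1}=0$, $\pi_0=1$ and $\psi_{-1}=0$, define vectors $N_i$, $D_i$ and scalars $\pi_i$, $\psi_i$ by
$$\begin{aligned}D_i&=g_i+\xi_iN_i+c_iD_{i-1},&N_{i+1}&=N_i+a_iD_i,\\ \psi_i&=\xi_i\pi_i+c_i\psi_{i-1},&\pi_{i+1}&=\pi_i+a_i\psi_i .\end{aligned} \tag{3.1}$$
When all the $\xi_i$ are equal, this is the shifted conjugate-gradient method [8] with its denominators cleared. Distinct variables will let us track which terms are discarded later.

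**Lemma 3.1** *If every $\xi_i$ equals $\lambda\ge0$, then $N_j/\pi_j=x_j(\lambda)$. In general,*
$$N_j=\sum_{i=0}^jW_ix_i\quad\text{and}\quad\pi_j=\sum_{i=0}^jW_i, \tag{3.2}$$
*where $W_j=1$ and, for $i<j$,*
$$W_i=\xi_i\,a_i\cdots a_{j-1}\det\big(T^{(i)}+\operatorname{diag}(\xi_{i+1},\dots,\xi_{j-1})\big). \tag{3.3}$$
*Here $T^{(i)}$ is the principal submatrix of $T_j$ on rows $i+1,\dots,j-1$, and an empty determinant is one. Each $W_i$ is a polynomial with non-negative coefficients.*

*Proof* Consider the system
$$Z_i=f_i+\xi_iY_i+c_iZ_{i-1},\qquad Y_{i+1}=Y_i+a_iZ_i,\qquad Y_0=Z_{-1}=0 .$$
By (2.2), the pair $(Y,Z)=(N-x,D-w)$ solves it for $f_i=\xi_ix_i$. The pair $(\pi-1,\psi)$ solves it for $f_i=\xi_i$.

The response to a single unit input $f_i$ has $Y_i=0$ and $Y_{i+1}=a_i$. Eliminating $Z$ gives, for $l>i$,
$$Y_{l+1}=a_l\Big[\Big(\frac1{a_l}+\frac{c_l}{a_{l-1}}+\xi_l\Big)Y_l-\frac{c_l}{a_{l-1}}Y_{l-1}\Big].$$
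By (2.3), $Y_l/(a_i\cdots a_{l-1})$ therefore obeys the three-term recurrence for tridiagonal determinants. Superposition gives (3.2) and (3.3). The coefficients of the determinant are principal minors of a positive definite matrix, and so are positive.

If every $\xi_i=\lambda$, induction using (2.2) and (3.1) gives
$$(H+\lambda I)D_i=\psi_ig_0+Hw_i\quad\text{and}\quad(H+\lambda I)N_i=\pi_ig_0-g_i .$$
Thus $N_j/\pi_j$ lies in $\mathcal K_j$, and its residual $g_j/\pi_j$ in the shifted normal equations is orthogonal to $\mathcal K_j$. It is therefore $x_j(\lambda)$. □

So $x_j(\lambda)$ is a convex combination of the LSQR iterates. A corresponding fact for gradient descent is used in [20]. We shall run (3.1) with $\lambda$ as an indeterminate, keeping only the terms of low degree.

### 3.2 The secular equation and the movement of its root

For $M\ge4$ and $l\ge1$, define
$$\kappa_M(l)=\Big(\frac{l}{M+4\log l}\Big)^2\quad\text{and}\quad\delta_M=16e^{-2M}.$$
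We say that $\lambda>0$ is *$M$-resolved at step $j$* if
$$1+2\theta_{l,j}/\lambda\le\kappa_M(l)\quad\text{for some } l\le j. \tag{3.4}$$
If $\lambda$ is resolved, so is every larger value. The value zero is never resolved, and nothing is resolved at step zero.

The next proof combines a Chebyshev polynomial with factors that vanish at Ritz values, in the manner of [24], and uses the Gauss quadrature interpretation of the bi-diagonalisation [10, 11].

**Lemma 3.2** *Suppose that $\lambda$ is $M$-resolved at step $j$, and that $k\ge j$. Then $x_j(\lambda)$ is $\sqrt8\,e^{-M}$-close to $x_k(\lambda)$, and*
$$G_k\big((1+\delta_M)\lambda\big)\le G_j(\lambda)\le G_k\big(\lambda/(1+\delta_M)\big). \tag{3.5}$$

*Proof* Replacing $A$ by $AV_kV_k^T$ changes none of the quantities involved, so we may assume that $x_k(\lambda)=x(\lambda)$. Let $\gamma$ be the spectral measure of $AA^T$ with respect to $b$, and put $q=\lambda/(z+\lambda)$. Then
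$$\|r_k(\lambda)\|^2=\int q^2\,d\gamma(z)\quad\text{and}\quad\lambda\|x_k(\lambda)\|^2=\int q(1-q)\,d\gamma(z).$$
Both are at least
$$\Omega(\lambda)=\int q^3(1-q)\,d\gamma=\int\frac{\lambda^3}{(z+\lambda)^4}\,z\,d\gamma(z).$$

Let $E(\lambda)=\|r_j(\lambda)-r_k(\lambda)\|^2+\lambda\|x_j(\lambda)-x_k(\lambda)\|^2$. This is the difference between the least values of $\|Ax-b\|^2+\lambda\|x\|^2$ over $\mathcal K_j$ and over $\mathcal K_k$, and
$$E(\lambda)=\min_{\deg P\le j,\ P(-\lambda)=1}\int\frac{P(z)^2}{z+\lambda}\,z\,d\gamma(z). \tag{3.6}$$
The minimum is attained by $P(z)=\prod_i(\theta_i-z)/(\theta_i+\lambda)$, where $\theta_i=\theta_{i,j}$. Thus $E$ is a non-negative combination of products of positive, decreasing, convex functions of $\lambda$. It is therefore non-increasing and convex.

We first bound $E$ at $\bar\lambda=\lambda/2$. Take $l$ from (3.4) and put $\kappa=\kappa_M(l)$, so that $l\ge2$ and $\theta_l\le(\kappa-1)\bar\lambda$. Let $C$ be the Chebyshev polynomial of degree $l-1$ for $[0,(\kappa-1)\bar\lambda]$, scaled so that $C(-\bar\lambda)=1$. On this interval $|C|\le2e^{-2(l-1)/\sqrt\kappa}$. Use
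$$P(z)=C(z)\prod_{i>l}\frac{\theta_i-z}{\theta_i+\bar\lambda},$$
which has degree $j-1$, in (3.6). The Gauss rule for the measure $z\,d\gamma$ has nodes $\theta_i$ and positive weights $\gamma_i$, and it integrates $P^2$ exactly. Since $P(\theta_i)=0$ for $i>l$, and $|P(\theta_i)|\le|C(\theta_i)|$ for $i\le l$,
$$E(\bar\lambda)\le\frac1{\bar\lambda}\int P^2z\,d\gamma\le\frac{4e^{-4(l-1)/\sqrt\kappa}}{\bar\lambda}\sum_{i\le l}\gamma_i .$$
The Gauss rule underestimates the integral of $(z+\bar\lambda)^{-4}$, whose even derivatives are positive. Hence $\Omega(\bar\lambda)\ge\kappa^{-4}\bar\lambda^{-1}\sum_{i\le l}\gamma_i$. Furthermore $\kappa^4\le l^8$, $4(l-1)/\sqrt\kappa\ge2M+8\log l$ and $\Omega(\bar\lambda)\le2\Omega(\lambda)$. We conclude that
$$E(\lambda)\le E(\lambda/2)\le8e^{-2M}\,\Omega(\lambda), \tag{3.7}$$
which proves the first claim.

The derivative of $\min(\|Ax-b\|^2+\lambda\|x\|^2)$ with respect to $\lambda$ is the squared norm of the minimizer. Thus
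$$\lambda\big(\|x_k(\lambda)\|^2-\|x_j(\lambda)\|^2\big)=-\lambda E'(\lambda)$$
and
$$\|r_j(\lambda)\|^2-\|r_k(\lambda)\|^2=E(\lambda)-\lambda E'(\lambda).$$
Convexity gives $-\lambda E'(\lambda)\le2E(\lambda/2)-2E(\lambda)$. By (3.7), both of the displayed quantities therefore lie in $[0,\delta\,\Omega(\lambda)]$, where $\delta=\delta_M<\frac12$.

We compare this with the effect of changing $\lambda$. Since $1-(1+u)^{-2}\ge u$ for $0\le u\le\frac12$,
$$\lambda\big(\|x_k(\lambda)\|^2-\|x_k((1+\delta)\lambda)\|^2\big)=\int q(1-q)\big[1-(1+\delta q)^{-2}\big]d\gamma\ge\delta\,\Omega(\lambda).$$
Similarly,
$$\lambda^2\Big(\tau_k\big(\tfrac{\lambda}{1+\delta}\big)^2-\tau_k(\lambda)^2\Big)=\int q^2\Big[\big(1-\tfrac{\delta q}{1+\delta}\big)^{-2}-1\Big]d\gamma\ge\frac{2\delta}{1+\delta}\int q^3d\gamma\ge\delta\,\Omega(\lambda).$$
It follows that
$$\|x_k((1+\delta)\lambda)\|\le\|x_j(\lambda)\|\le\|x_k(\lambda)\|\quad\text{and}\quad\tau_k(\lambda)\le\tau_j(\lambda)\le\tau_k(\lambda/(1+\delta)).$$
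Each function in (2.1) is a constant times a product of non-negative powers of the decreasing functions $\|x_j(\lambda)\|$, $\tau_j(\lambda)$ and $1/\lambda$. This gives (3.5). □

Because (3.5) perturbs the argument of $G_k$ rather than its value, it controls the root however flat the secular function may be.

**Lemma 3.3** (i) *If $\lambda_j$ is $M$-resolved at step $j$, then*
$$\lambda_j/(1+\delta_M)\le\lambda_k\le(1+\delta_M)\lambda_j\quad\text{for all }k\ge j.$$

(ii) *If $\lambda_{j-1}$ is not $M$-resolved at step $j-1$, then $\lambda_j/(1+\delta_M)$ is not $M$-resolved at step $j-1$.*

*Proof* For (i), put $\lambda=\lambda_j$ in (3.5), and use $G_j(\lambda_j)=1$ and the monotonicity of $G_k$.

For (ii), suppose that $\lambda=\lambda_j/(1+\delta_M)$ is $M$-resolved at step $j-1$. Then $\lambda_j>0$, and (3.5) for the steps $j-1$ and $j$ gives $G_{j-1}(\lambda)\ge G_j(\lambda_j)=1$. Hence $\lambda_{j-1}\ge\lambda$, so $\lambda_{j-1}$ is resolved at step $j-1$. This is a contradiction. □

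### 3.3 The algorithm

Given $\epsilon\in(0,1)$, let
$$L=\max\big(8,\log(5/\epsilon)\big),\qquad M=2\log L,\qquad\mu_t=\frac{52}L+\frac{4(M+6+4\log t)^2}t .$$
Note that $4\le M\le L$. Among the pairs of positive integers $t$, $u$ for which
$$(e\mu_t/u)^u\le e^{-L}, \tag{3.8}$$
choose one with the least sum, and set $d=t+u+1$.

The method expands (3.1) about zero until the multiplier is known roughly. It then moves the centre of the expansion, once only, to just below the multiplier. The final step $k$ need not be known in advance; it may be decided by the stopping tests of [2], which involve only scalars.

**Algorithm 3.1** Set $\lambda^{\rm C}=0$. Hold $N$, $D$, $\pi$ and $\psi$ as polynomials of degree at most $d$ in $h=\lambda-\lambda^{\rm C}$, initialised as for (3.1). For $j=1,2,\dots$:

1. Perform step $j$ of the bi-diagonalisation. Apply (3.1) with $i=j-1$ and $\xi_i=\lambda^{\rm C}+h$, discarding terms of degree greater than $d$ in $h$.
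2. Compute $\lambda_j$ from $B_j$.
3. If $j$ is the first step at which $\lambda_j$ is $M$-resolved, reset $\lambda^{\rm C}=\lambda_j/(1+\delta_M)$, and re-expand the four polynomials exactly about this centre.
4. If $\lambda_j$ is $L$-resolved at step $j$, or if $j=k$, return $\hat x=N(h)/\pi(h)$ evaluated at $h=\lambda_j-\lambda^{\rm C}$.

The coefficients of $N$ and $D$ are $2d+2$ vectors. Step 1 takes $O(d)$ vector updates and the single re-expansion takes $O(d^2)$, and both may be done in place. No products with $A$ or $A^T$, and no long inner products, are needed beyond those of the bi-diagonalisation.

### 3.4 Recovering the solution

**Lemma 3.4** *If Algorithm 3.1 stops at step $j$, then $\hat x$ is $2.01\,e^{-L}$-close to $x_j^*$.*

*Proof* Write $\lambda=\lambda_j$. If $\lambda=0$, then by Lemma 3.3(i) the centre has not moved, and $\hat x=x_j=x_j^*$. Suppose then that $\lambda>0$. Let $k_0$ be the step at which the centre moved, or $k_0=j$ if it did not.

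*Bounds on the Ritz values.* Since $(1+\delta_M)^2\le2$, Lemma 3.3 shows that $\lambda/2$ is not $M$-resolved at step $k_0-1$, and is not $L$-resolved at step $j-1$. If the centre moved, it also shows that
$$0\le h=\lambda-\lambda^{\rm C}\le2\delta_M\lambda. \tag{3.9}$$
Whenever $\lambda/2$ is not $K$-resolved at step $i$, (3.4) implies that $\lambda/(\theta_{l,i}+\lambda)\le4/\kappa_K(l)$ for all $l\le i$. The function $(K+4\log z)/z$ decreases for $z\ge1$, so comparison with an integral gives, for every integer $t'\ge1$,
$$\sum_{l>t'}\frac\lambda{\theta_{l,i}+\lambda}\le4\int_{t'}^\infty\frac{(K+4\log z)^2}{z^2}\,dz\le\frac{4(K+6+4\log t')^2}{t'}. \tag{3.10}$$

Let $Q=\lambda(T_j+\lambda I)^{-1}$. For $i<j$, let $Q^{(i)}$ be $\lambda(T^{(i)}+\lambda I)^{-1}$, padded with zeros to the same size. The inverse of a principal submatrix is dominated by the inverse of the whole matrix, so $0\preceq Q^{(i)}\preceq Q\preceq I$.

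Let $\Pi$ project onto the first $k_0$ coordinates. The non-zero block of $\Pi Q\Pi/\lambda$ is the inverse of a Schur complement of $T_j+\lambda I$. As $T_j$ is tridiagonal, the leading block of order $k_0-1$ of this Schur complement is $T_{k_0-1}+\lambda I$. By Cauchy interlacing, the eigenvalues $q_1\ge q_2\ge\cdots$ of $\Pi Q^{(i)}\Pi$ satisfy
$$q_{l+1}\le\frac{\lambda}{\theta_{l,k_0-1}+\lambda}\quad\text{for }l<k_0,$$
and $q_l=0$ for $l>k_0$. Hence, by (3.10),
$$q_l\le1\ \text{ for all }l,\qquad\text{and}\qquad\sum_{l>t+1}q_l\le\mu_t. \tag{3.11}$$
The same argument, with $j$, $L$ and $1$ in place of $k_0$, $M$ and $t$, gives
$$\operatorname{trace}Q^{(i)}\le2+4(L+6)^2\le13L^2. \tag{3.12}$$

*The discarded terms.* Call $\xi_0,\dots,\xi_{k_0-1}$ the early variables. From step $k_0+1$ onwards, (3.1) is affine in the four quantities held at step $k_0$, and its coefficients do not involve the early variables. Thus (3.2) shows that
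$$\hat x=\sum_i\hat W_ix_i\Big/\sum_i\hat W_i,$$
where $\hat W_i$ is obtained from $W_i$ by two truncations. First, terms of degree greater than $d$ in the early variables are removed. Then every variable is replaced by $\lambda^{\rm C}+h$, and terms of degree greater than $d$ in $h$ are removed. The second truncation removes nothing if the centre has not moved.

From now on, let $W_i$ denote the value of (3.3) when every variable equals $\lambda$. All the terms concerned are non-negative, so $\hat W_i\le W_i$, and $\hat W_j=W_j=1$. For $i<j$ we bound the two losses using $\zeta=u/\mu_t$, which exceeds one by (3.8).

Multiplying the early variables by $\zeta$ multiplies each term lost in the first truncation by at least $\zeta^{d+1}$. By (3.3) and (3.11), it multiplies $W_i$ by at most
$$\zeta\det\big(I+(\zeta-1)\Pi Q^{(i)}\Pi\big)=\zeta\prod_l\big(1+(\zeta-1)q_l\big)\le\zeta^{t+2}e^{\zeta\mu_t}.$$
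The first loss is therefore at most $\zeta^{-u}e^{\zeta\mu_t}W_i=(e\mu_t/u)^uW_i\le e^{-L}W_i$.

If the centre has moved, multiplying $h$ by $\zeta$ multiplies each term lost in the second truncation by at least $\zeta^{d+1}$. It multiplies $W_i$ by at most
$$\zeta\exp\big(\zeta\,(h/\lambda)\operatorname{trace}Q^{(i)}\big).$$
Since $\delta_M=16L^{-4}$, (3.9) and (3.12) give
$$(h/\lambda)\operatorname{trace}Q^{(i)}\le416/L^2\le52/L\le\mu_t .$$
The second loss is thus at most $\zeta^{-d}e^{\zeta\mu_t}W_i\le e^{-L}W_i$. Altogether,
$$(1-\eta)W_i\le\hat W_i\le W_i,\qquad\text{where }\eta=2e^{-L}.$$

*From weights to vectors.* Let $\omega_i$ and $\hat\omega_i$ be the $W_i$ and $\hat W_i$, each normalised to sum to one. Then $|\hat\omega_i-\omega_i|\le\eta'\omega_i$, where $\eta'=\eta/(1-\eta)\le2.01e^{-L}$. By Lemma 3.1,
$$x_j^*=\sum_i\omega_ix_i\quad\text{and}\quad b-Ax_j^*=\sum_i\omega_ir_i .$$
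By Lemma 2.1, all the inner products $x_i^Tx_l$ and $r_i^Tr_l$ are non-negative. Expanding the squared norms therefore gives
$$\Big\|\sum_i(\hat\omega_i-\omega_i)x_i\Big\|\le\eta'\|x_j^*\|\quad\text{and}\quad\Big\|\sum_i(\hat\omega_i-\omega_i)r_i\Big\|\le\eta'\|b-Ax_j^*\|,$$
which is the required result. □

This leads to our main theorem.

**Theorem 3.5** *Consider any of the problems (1.1)–(1.3), any $\epsilon\in(0,1)$ and any $1\le k\le J$. In exact arithmetic, Algorithm 3.1 makes a single pass of at most $k$ bi-diagonalisation steps, and returns a vector that is $\epsilon$-close to $x_k^*$. If it stops because $\lambda_j$ is $L$-resolved, this vector is also $\epsilon$-close to the solution $x_J^*$ of the full problem.*

*The algorithm stores $2d+2$ vectors in addition to those of the bi-diagonalisation. This number depends only on $\epsilon$, and*
$$2d+2\le(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{as }\epsilon\to0 .$$

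*Proof* If the algorithm stops at $j=k$, Lemma 3.4 gives the first claim.

Suppose that it stops at a step $j$ at which $\lambda=\lambda_j$ is $L$-resolved, and let $k'\ge j$ be arbitrary. By Lemma 3.4, $\hat x$ is $2.01e^{-L}$-close to $x_j(\lambda)$. By Lemma 3.2, $x_j(\lambda)$ is $\sqrt8e^{-L}$-close to $x_{k'}(\lambda)$.

By Lemma 3.3(i), $\lambda$ and $\lambda_{k'}$ differ by a factor of at most $1+\delta_L$. The same is then true of the corresponding values of $1/(z+\lambda)$, and of $\lambda/(z+\lambda)$, for every $z\ge0$. The singular-value decomposition of $AV_{k'}$ now shows that $x_{k'}(\lambda)$ is $\delta_L$-close to $x_{k'}^*$.

Tolerances $\epsilon_1$ and $\epsilon_2$ in (1.4) combine to give $(1+\epsilon_1)(1+\epsilon_2)-1$. Since $L\ge8$, our three tolerances combine to at most $5e^{-L}\le\epsilon$. Taking $k'=k$ and $k'=J$ proves both claims about accuracy.

For the storage, try $t=\lceil L/(\log L)^2\rceil$, for which $\mu_t=O((\log L)^4/L)$. For any fixed $\chi>0$, the choice $u=\lceil(\frac12+\chi)L/\log L\rceil$ gives
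$$\log\frac{u}{e\mu_t}=2\log L-O(\log\log L).$$
Hence (3.8) holds for all sufficiently large $L$. Thus $d\le(\frac12+o(1))L/\log L$, and $L\sim\log(1/\epsilon)$. □

For (1.2) and (1.3), it follows that the objective value at $\hat x$ is at most $(1+\epsilon)^p$ times that at $x_k^*$. For (1.1), the vector $\hat x/(1+\epsilon)$ is feasible, and its residual norm is at most $\|Ax_k^*-b\|+\epsilon\|b\|$.

## 4 The storage required by any single-pass method

By a *single-pass method with $s$ vectors* we mean the following. The method holds $s$ vectors in $\mathbb R^n$, initially zero. At step $j$ it is shown $v_j$ and $B_j$, and it replaces each held vector by a linear combination of the held vectors and $v_j$. When it stops, it returns one of them. The coefficients and the decision to stop may be arbitrary deterministic functions of $n$, $\|b\|$, $\Delta$ and $B_j$. These data determine all inner products between the held vectors, and there is no limit on scalar work or storage. Algorithm 3.1 is such a method, with $s=2d+2$.

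**Theorem 4.1** *Let $s\ge1$ and $k=s+2$. For every single-pass method with $s$ vectors there is an instance of (1.1), with $n=J=k$, for which the returned vector $\hat x$ and the solution $x_*$ satisfy*
$$\|\hat x-x_*\|\ge(65k)^{-k}\|x_*\|. \tag{4.1}$$
*If $\hat x$ is feasible, then it also misses at least the fraction $(65k)^{-2k}$ of the optimal decrease $\|b\|^2-\|Ax_*-b\|^2$.*

*Proof* We construct problems that differ only in their last column. Let $b=e_1\in\mathbb R^{k+1}$ and $\Delta=\sqrt{k-1}$. Let $A$ be $(k+1)$ by $k$ and lower bi-diagonal. Its diagonal and sub-diagonal entries are all one, except in the last column, where they are $\alpha>0$ and $\beta>0$ respectively. The bi-diagonalisation then gives $v_j=e_j$ and $B_k=A$.

For $q$ in the interval $\mathcal I=[1-\frac1{4k},\,1-\frac1{8k}]$, define $\lambda$ and positive $\vartheta$, $\alpha$ and $\beta$ by
$$\lambda=\frac{(1-q)^2}q,\qquad\vartheta^2=\Delta^2-\sum_{i=1}^{k-1}q^{2i},\qquad\alpha=\frac{q^k}\vartheta,\qquad\beta^2=\frac{(1-q)(\alpha^2-1+q)}q .$$
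Here $0<\vartheta^2<k$ and $q^{2k}\ge\frac12$. Hence $\alpha^2>1/(2k)>1-q$, and $\beta$ is well defined. Let $x_*$ have entries $(-1)^{i-1}q^i$ for $i<k$, and last entry $(-1)^{k-1}\vartheta$.

The matrix $A^TA$ is tridiagonal. Its diagonal is $(2,\dots,2,\alpha^2+\beta^2)$ and its off-diagonal is $(1,\dots,1,\alpha)$. The identities
$$2+\lambda=q+1/q,\qquad\alpha\vartheta=q^k,\qquad\alpha^2+\beta^2+\lambda=\alpha^2/q$$
show that $(A^TA+\lambda I)x_*=e_1=A^Tb$. Since $\|x_*\|=\Delta$ and $\lambda>0$, the vector $x_*$ is the unique solution of (1.1).

The first $k-1$ steps of the method do not depend on $q$. After them, or at termination if this is earlier, the held vectors span a subspace of $\operatorname{span}\{e_1,\dots,e_{k-1}\}$ of dimension at most $s=k-2$. Choose a unit vector $y\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$ orthogonal to this subspace. As $y$ is also orthogonal to $v_k$, we have $y^T\hat x=0$ for every $q$. Therefore
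$$\|\hat x-x_*\|\ge|y^Tx_*|=|f(q)|,\qquad\text{where }f(z)=\sum_{i=1}^{k-1}(-1)^{i-1}y_iz^i .$$

By Parseval's identity, $|f|\ge1$ somewhere on the unit circle. Bernstein's lemma [25] implies that a polynomial of degree at most $l$ which is bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^l$ at every complex $z$. The affine map that takes $\mathcal I$ onto $[-1,1]$ sends the unit circle into the disc $|z|\le32k$. Thus $|f(q)|\ge(65k)^{-(k-1)}$ for some $q\in\mathcal I$. Since $\|x_*\|=\sqrt{k-1}$, this proves (4.1).

If $\|\hat x\|\le\Delta$ for this $q$, then
$$\|A\hat x-b\|^2-\|Ax_*-b\|^2\ge\lambda\|\hat x-x_*\|^2\ge\frac{(65k)^{-2(k-1)}}{64k^2}\ge(65k)^{-2k}.$$
The optimal decrease is at most $\|b\|^2=1$, and the last claim follows. □

**Corollary 4.2** *Let $s(\epsilon)$ be the least $s$ for which some single-pass method with $s$ vectors returns a vector $\epsilon$-close to the solution $x_J^*$ of every instance of (1.1), in exact arithmetic. Then*
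$$s(\epsilon)=(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{as }\epsilon\to0 .$$

*Proof* The upper bound is Theorem 3.5 with $k=J$. By (4.1), $(s+2)\log(65(s+2))\ge\log(1/\epsilon)$, which gives the lower bound. □

## 5 Comments and conclusions

We have shown that the second pass of the methods in [2] may be dropped, for all three problems, at a cost in storage that depends only on the accuracy required. For the trust-region problem we have found this cost to leading order. Without the extra vectors, the LSQR path already comes within a factor $5/4$ of every compromise between residual and norm that the Krylov space offers. The weighted problems of [2, Sect. 5], with a non-singular scaling of the variables, reduce to (1.1)–(1.3) by a change of variables, and so are covered in the corresponding norms.

The results have limits that should be kept in mind.

- They concern exact arithmetic. The recurrences (3.1) have non-negative coefficients, and $\hat x$ is a convex combination of LSQR iterates, both of which seem favourable. However, we have neither analysed the effect of lost orthogonality nor performed numerical experiments.
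- The constants in (3.4) and (3.8) were chosen for a short proof of the asymptotic result, and they are very conservative at moderate accuracy. The algorithm may be run with a smaller $d$. The difference between its output and $x_j^*$ can then be computed, before the output is accepted, by applying the same recurrences to coordinate vectors of length $j$.
- The lower bound is proved for (1.1) only. It cannot hold for (1.2) with $p=2$, where the multiplier is known from the outset. It also does not cover methods that apply further products with $A$ to the vectors they have accumulated.

Finally, our analysis uses the positive definiteness of $T_j$, both for the signs of the weights and to make zero a safe initial centre. The corresponding question for non-convex quadratic models [12] is not settled here.

## References

1. Al Daas, H., Gould, N.I.M.: Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135 (2025)
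2. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Trust-region and other regularisations of linear least-squares problems. BIT **49**, 21–53 (2009)
3. Casulli, A.A., Simunec, I.: A low-memory Lanczos method with rational Krylov compression for matrix functions. arXiv:2403.04390 (2024)
4. Chen, T., Greenbaum, A., Musco, C., Musco, C.: Low-memory Krylov subspace methods for optimal rational matrix function approximation. SIAM J. Matrix Anal. Appl. **44**(2), 670–692 (2023)
5. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
6. Dussault, J.-P., Migot, T., Orban, D.: Scalable adaptive cubic regularization methods. Math. Program. **207**, 191–225 (2024)
7. Erway, J.B., Gill, P.E., Griffin, J.D.: Iterative methods for finding a trust-region step. SIAM J. Optim. **20**(2), 1110–1131 (2009)
8. Frommer, A., Maass, P.: Fast CG-based methods for Tikhonov–Phillips regularization. SIAM J. Sci. Comput. **20**(5), 1831–1850 (1999)
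9. Golub, G.H., Kahan, W.: Calculating the singular values and pseudo-inverse of a matrix. SIAM J. Numer. Anal. **2**(2), 205–224 (1965)
10. Golub, G.H., Meurant, G.: Matrices, Moments and Quadrature with Applications. Princeton University Press, Princeton (2010)
11. Golub, G.H., von Matt, U.: Quadratically constrained least squares and quadratic problems. Numer. Math. **59**, 561–580 (1991)
12. Gould, N.I.M., Lucidi, S., Roma, M., Toint, Ph.L.: Solving the trust-region subproblem using the Lanczos method. SIAM J. Optim. **9**(2), 504–525 (1999)
13. Güttel, S., Schweitzer, M.: A comparison of limited-memory Krylov methods for Stieltjes functions of Hermitian matrices. SIAM J. Matrix Anal. Appl. **42**(1), 83–107 (2021)
14. Hager, W.W.: Minimizing a quadratic over a sphere. SIAM J. Optim. **12**(1), 188–208 (2001)
15. Hanke, M.: Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. Numer. Funct. Anal. Optim. **18**, 971–993 (1997)
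16. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**(6), 409–436 (1952)
17. Hucker, L., Reiß, M., Stark, T.: Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542 (2025)
18. Lukšan, L.: Inexact trust region method for large sparse nonlinear least squares. Kybernetika **29**(4), 305–324 (1993)
19. Nemirovskii, A.S.: The regularizing properties of the adjoint gradient method in ill-posed problems. USSR Comput. Math. Math. Phys. **26**(2), 7–16 (1986)
20. Neu, G., Rosasco, L.: Iterate averaging as regularization for stochastic gradient descent. In: Proceedings of the 31st Conference on Learning Theory (2018)
21. Paige, C.C., Saunders, M.A.: LSQR: an algorithm for sparse linear equations and sparse least squares. ACM Trans. Math. Softw. **8**(1), 43–71 (1982)
22. Steihaug, T.: The conjugate gradient method and trust regions in large scale optimization. SIAM J. Numer. Anal. **20**(3), 626–637 (1983)
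23. Toint, Ph.L.: Towards an efficient sparsity exploiting Newton method for minimization. In: Duff, I.S. (ed.) Sparse Matrices and Their Uses, pp. 57–88. Academic Press, London (1981)
24. van der Sluis, A., van der Vorst, H.A.: The rate of convergence of conjugate gradients. Numer. Math. **48**, 543–560 (1986)
25. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain. American Mathematical Society, New York (1935)
26. Yuan, Y.: On the truncated conjugate gradient method. Math. Program. **87**(3), 561–573 (2000)
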